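\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\title{Reusing a Johnson--Lindenstrauss embedding on noisy vectors:\\ how long does the noise protect it?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shao observed that Gaussian noise in the input makes subsampling and hashing almost as good as a Gaussian matrix for estimating the norm of a fixed vector. We ask how many times one matrix can be used in this noise model when each input may depend on the earlier estimates. Let $m$ be the number of rows and $\lambda$ the ratio of noise energy to signal energy. In high dimensions, a Gaussian matrix answers $(2+o(1))\,m\lambda^2\log\lambda$ adaptive queries before it can be forced into an error. This is optimal, including the constant: one strategy breaks every matrix with $m$ rows in that many queries. For $\lambda\ge m$, the corresponding number is $\Theta(\lambda^2\log\lambda)$ for $1$-hashing and $\Theta(\lambda/\sqrt m)$ for subsampling. Thus extra rows lengthen the life of a Gaussian matrix, do nothing for hashing, and shorten the life of subsampling.
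\end{abstract}

\section{Introduction}

Random projections allow Euclidean norms to be estimated from a few linear measurements. The basic guarantee is the following, where a \emph{Gaussian matrix} $S\in\R^{m\times n}$ has independent $N(0,1/m)$ entries and $\|\cdot\|$ is the Euclidean or operator norm.

\begin{lemma}[JL Lemma \cite{JL,DG}]
Fix $T$ unit vectors in $\R^n$ and $\epsilon,\delta\in(0,1)$. For a Gaussian matrix with $m=O(\epsilon^{-2}\log(T/\delta))$ rows, with probability at least $1-\delta$, each of these vectors $x$ satisfies $|\|Sx\|^2-1|\le\epsilon$.
\end{lemma}

Two cheaper matrices are in common use. In a \emph{scaled sampling matrix}, each row independently has one entry $\sqrt{n/m}$ in a uniformly random position. In an \emph{$s$-hashing matrix}, each column independently has $s$ entries $\pm1/\sqrt s$, with independent uniform signs, in distinct uniformly random rows. All other entries are zero. Sampling and $1$-hashing are unreliable on vectors with a few large coordinates.

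Motivated by smoothed analysis \cite{ST}, Shao \cite{Shao} considered the noisy input
\begin{equation}\label{eq:noise}
\tilde x=x+\sigma\|x\|r,\qquad r\sim N(0,I_n),
\end{equation}
and estimated $\|x\|^2$ by $\|S\tilde x\|^2/(1+\lambda)$, where $\lambda=\sigma^2n$. For a fixed $x$ in high dimensions, $1$-hashing then needs the same order of rows as a Gaussian matrix, and subsampling needs at most a further factor $\log n$.

These guarantees require $x$ to be independent of $S$. In an iterative method, or an interactive one, the next input is chosen after seeing earlier outputs. Without noise, $O(m)$ such inputs suffice to break a Gaussian matrix \cite{CN}. Noise should help in two ways: it hides $S$, and it enlarges the distortion that an input must have to cause an error. We determine how much it helps, and whether the three matrices remain comparable.

\begin{definition}[Adaptive reuse]
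The matrix $S$ is drawn once and kept hidden. In round $t$, a \emph{strategy} chooses a unit vector $x_t$ as a measurable function of a private random seed and of $Y_1,\dots,Y_{t-1}$. It receives
\[
Y_t=\|S(x_t+\sigma r_t)\|^2,
\]
where the $r_t\sim N(0,I_n)$ are independent and hidden. Round $t$ \emph{fails} if $|Y_t/(1+\lambda)-1|>\epsilon$.
\end{definition}

Throughout, $\epsilon\in(0,1/3)$ is fixed, and limits are taken along any sequence of parameters with
\begin{equation}\label{eq:regime}
m\to\infty,\qquad\lambda\to\infty,\qquad\log\lambda=o(m),\qquad n\ge(m\lambda)^3.
\end{equation}
An example is $\sigma=n^{-3/8}$ with $\log n\ll m\le n^{1/12}$. A matrix \emph{survives} $T$ queries if, for every strategy, the probability of a failure in the first $T$ rounds tends to $0$. It is \emph{broken} in $T$ queries if, for some strategy, this probability tends to $1$. Our main result finds the longest possible lifetime.

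\begin{theorem}\label{thm:gauss}
Assume \eqref{eq:regime} and fix $\gamma>0$.
\begin{enumerate}
\item[(a)] A Gaussian matrix survives $(2-\gamma)\,m\lambda^2\log\lambda$ queries.
\item[(b)] There is a strategy, depending only on $m,n,\lambda,\gamma$, that breaks every $S\in\R^{m\times n}$ in $(2+\gamma)\,m\lambda^2\log\lambda$ queries. The convergence is uniform in $S$.
\end{enumerate}
\end{theorem}

The two sparse matrices behave differently from the Gaussian matrix and from each other.

\begin{theorem}\label{thm:hash}
Assume \eqref{eq:regime}. There are absolute constants $c,C>0$ such that:
\begin{enumerate}
\item[(a)] for $1\le s\le m/2$, an $s$-hashing matrix survives $c\,s\lambda^2\log\lambda$ queries;
\item[(b)] if $\lambda\ge m$, a $1$-hashing matrix is broken in $C\lambda^2\log\lambda$ queries.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sample}
Assume \eqref{eq:regime} and $\lambda\ge m$. A scaled sampling matrix survives $T$ queries if $T\sqrt m/\lambda\to0$, and is broken in $T$ queries if $T\sqrt m/\lambda\to\infty$.
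\end{theorem}

Section 2 proves the three theorems.

\subsection{Related work}

Hardt and Woodruff \cite{HW} showed that polynomially many adaptive queries break any linear norm sketch. For the estimator $\|Sx\|^2$ without noise, attacks with $O(m)$ queries are given in \cite{BJWY,CN}, and Gaussian matrices withstand $\Omega(m)$ queries \cite[Section 5.1.1]{WZ}.

If the estimator may be redesigned, differential privacy extends the lifetime to $\tilde\Omega(m^2)$ \cite{HKMMS}. Attacks of quadratic size, up to logarithmic factors, are studied in \cite{CNSS,ACS,CS}. The closest of these to our survival bounds is the work of Cohen and Stemmer \cite{CS}. They use KL divergence to prove a quadratic robustness bound for a Gaussian matrix against signal-plus-noise queries, with a responder that knows the mean and covariance of the noise. There the noise is part of the attack. Here it is imposed on every query, and the estimator is that of \cite{Shao}. We know of no earlier bound for this setting, and none of the lifetimes just cited comes with a sharp constant.

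That noise limits overfitting is the central principle of adaptive data analysis \cite{DFHPRR,RZ,FS}. Our proof of Theorem \ref{thm:hash}(a) combines the leave-one-out comparison of Feldman and Steinke \cite{FS} with a Hellinger argument of Assouad type, as in \cite{ACST}. Our proof of Theorem \ref{thm:gauss}(a) uses Stein's identity and Fisher information, as do score attacks \cite{CWZ}. Charging all of the Fisher information loses a factor of four. The new step is to mark a few queries at random and to charge only for information about directions outside their span.

The strategy in Theorem \ref{thm:gauss}(b) is a form of the noisy power method \cite{HP}. Queries of the form $(u\pm y)/\sqrt2$, and the fact that information arrives faster as $u$ improves, appear in the bandit phase retrieval algorithm of Lattimore and Hao \cite{LH}. Bounds on the exponential growth rate of an adaptive algorithm's progress appear in lower bounds for PCA \cite{SER}.

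\section{Proof of the main results}

We write $a_t=\|Sx_t\|^2$ and $J=m/(2\lambda^2)$, and we begin with some standard tools.

\paragraph{Distances between distributions}
Let $H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use $H^2\le2\TV$, $H^2\le\KL$, Pinsker's inequality $\TV\le\sqrt{\KL/2}$, and the chain rule for $\KL$.

\paragraph{Random orthonormal frames}
The following result is due to Jiang and Ma.

\begin{lemma}[\cite{JM}]\label{lem:haar}
Let $Z$ be the upper left $m\times d$ block of a Haar orthogonal $n\times n$ matrix. If $md/n\to0$, the total variation distance between $\sqrt nZ$ and a matrix of independent $N(0,1)$ entries tends to $0$.
\end{lemma}

\paragraph{Searching with an unreliable test}
The next lemma is a standard random walk argument, in the style of \cite{FRPU}.

\begin{lemma}\label{lem:search}
Suppose that candidates are drawn independently and that each is good with probability at least $\pi$. A test, independent on repetition, says yes with probability at least $2/3$ on a good candidate and at most $1/3$ on any other. For each integer $B\ge1$, there is a procedure that returns a good candidate with probability at least $1-2^{2-B}/\pi$. Its number of tests is stochastically dominated by $12(1/\pi+B)G$, where $G$ is geometric with mean $2$.
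\end{lemma}

\begin{proof}
For each candidate, start a counter at $0$, add $1$ for a yes and subtract $1$ for a no. Discard the candidate at $-1$ and return it at $B$. By gambler's ruin and Wald's identity, a good candidate is returned with probability at least $1/2$ and uses at most $3B$ tests on average. Any other is returned with probability at most $2^{-B}$ and uses at most $3$ tests on average.

On average we draw at most $2/\pi$ candidates, of which at most $2$ are good. So a run errs with probability at most $2^{1-B}/\pi$ and uses at most $6(1/\pi+B)$ tests on average. Restart any run that would exceed twice this number. By Markov's inequality, the number of runs is dominated by $G$.
\end{proof}

\subsection{The information in one noisy answer}

Given $S$, the vector $\sigma Sr_t$ has covariance $\lambda SS^T/n$. In the \emph{isotropic model} we replace this by $(\lambda/m)I_m$, so that
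\[
Y_t=\|Sx_t+\sqrt{\lambda/m}\,g_t\|^2,\qquad g_t\sim N(0,I_m).
\]
The conditional law of $Y_t$ then depends only on $a=a_t$. Call it $P_a$, with density $p_a$. Its mean is $\lambda+a$ and its variance is $(2\lambda^2+4\lambda a)/m$.

\begin{lemma}\label{lem:reduce}
Let $S$ be a Gaussian, hashing or scaled sampling matrix, and let $T=O(m\lambda^2\log\lambda)$.
\begin{enumerate}
\item[(i)] The laws of the first $T$ rounds in the two models are at total variation distance $o(1)$.
\item[(ii)] If $\E a_{T+1}=o(\lambda)$ for every strategy in the isotropic model, then $S$ survives $T$ queries.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Delta=(m/n)SS^T-I$. The mean of $\|\Delta\|_F^2$ is $m(m+1)/n$ for a Gaussian matrix and $m(m-1)/n$ for the other two. When $\|\Delta\|_F\le1/2$, the divergence between the two noise laws is $\frac12(\tr\Delta-\log\det(I+\Delta))\le\frac12\|\Delta\|_F^2$. The distance in (i) is therefore at most $8m^2/n+\sqrt{Tm^2/(2n)}=o(1)$.

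For (ii), note that $T=e^{o(m)}$. Hence, with probability $1-o(1)$, we have $|\|g_t\|^2/m-1|\le\epsilon/4$ for all $t\le T$. On this event, $a_t\le\epsilon^2\lambda/100$ implies $|Y_t-\lambda|\le\epsilon\lambda/2$, so round $t$ does not fail once $\lambda$ is large. Let $x_{T+1}$ repeat the first failing query, if there is one. The failure probability is then at most $o(1)+100\,\E a_{T+1}/(\epsilon^2\lambda)$.
\end{proof}

\begin{lemma}\label{lem:channel}
Let $m\ge2$ and $a,b\ge0$. Under $P_a$, the score $\partial_a\log p_a(Y)$ has mean $0$ and variance at most $J$. Also $\KL(P_a\|P_b)\le J(a-b)^2$.
\end{lemma}

\begin{proof}
The variable $mY/\lambda$ is noncentral chi-square with $m$ degrees of freedom and noncentrality $\kappa=ma/\lambda$. Its density is
\[
f_{m,\kappa}=\sum_{k\ge0}e^{-\kappa/2}\frac{(\kappa/2)^k}{k!}f_{m+2k,0}.
\]
Thus increasing $\kappa$ amounts to adding an independent random variable. Moreover $\partial_\kappa f_{m,\kappa}=\frac12(f_{m+2,\kappa}-f_{m,\kappa})$. So the score in $\kappa$ has mean $0$, and by data processing its variance is
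\[
\tfrac14\chi^2(f_{m+2,\kappa}\|f_{m,\kappa})\le\tfrac14\chi^2(f_{m+2,0}\|f_{m,0})=\frac1{2m}.
\]
Multiplying by $(m/\lambda)^2$ gives $J$.

By data processing again, it suffices to prove the second claim when one of $a,b$ is $0$. With $\mu=\kappa y/(2m)$ and $N\sim\mathrm{Poisson}(\mu)$,
\[
\frac{f_{m,\kappa}(y)}{f_{m,0}(y)}=e^{\mu-\kappa/2}\;\E\prod_{j=0}^{N-1}(1+2j/m)^{-1}.
\]
The last expectation is at most $1$. It is at least $\E e^{-N(N-1)/m}\ge e^{-\mu^2/m}$ by Jensen's inequality. Consequently
\[
\KL(f_{m,\kappa}\|f_{m,0})\le\frac{\kappa^2}{2m},\qquad
\KL(f_{m,0}\|f_{m,\kappa})\le\frac{\kappa^2(m+2)}{4m^2}\le\frac{\kappa^2}{2m}.\qedhere
\]
\end{proof}

\subsection{A bound on the growth of the distortion for a Gaussian matrix}

The following lemma is the key to the constant $2$.

\begin{lemma}\label{lem:growth}
Let $S$ be Gaussian with $m\ge2$, let $h=1/(m\lambda^2)$, and let $\eta\in(0,1)$ satisfy $8h\le\eta^2$. In the isotropic model, every strategy satisfies
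\[
\E a_{T+1}\le C_\eta(1+hT)^2\exp\left(\frac{1+\eta}{1-\eta}\cdot\frac{hT}2\right).
\]
\end{lemma}

\begin{proof}
Mark the rounds using independent Bernoulli variables $\xi_t$ of mean $q=8h/\eta^2$, independent of everything else. Let $V_t$ be the span of the marked queries up to round $t$, and let $Q_t$ project orthogonally onto $V_t^\perp$. Put $\beta_t=\|Q_{t-1}x_t\|$ and $v_t=Q_{t-1}x_t/\beta_t$, with $v_t=0$ if $\beta_t=0$. Then $Q_t=Q_{t-1}-\xi_tv_tv_t^T$.

Let $\pi_t$ be the point nearest to $Sv_t$ in the unit ball of $(SV_{t-1})^\perp$. Define
\[
\phi_t=Sv_t-\pi_t,\qquad\Psi_t=\sum_{\tau\le t}\xi_\tau\|\phi_\tau\|^2,\qquad
\psi_t=\E\Psi_t=q\sum_{\tau\le t}\E\|\phi_\tau\|^2 .
\]

\emph{Step 1: $\Psi$ controls the distortion.}
For a marked round $\tau$, the vector $\pi_\tau$ lies in $SV_\tau$ and is orthogonal to $SV_{\tau-1}$. So the marked $\pi_\tau$ are pairwise orthogonal, with norms at most $1$. The nonzero marked $v_\tau$ with $\tau\le t$ form an orthonormal basis of $V_t$. Hence $\|Sy\|\le(1+\sqrt{\Psi_t})\|y\|$ for $y\in V_t$, and
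\begin{equation}\label{eq:a}
\sqrt{a_t}\le\sqrt{1-\beta_t^2}\,\bigl(1+\sqrt{\Psi_{t-1}}\bigr)+\beta_t(1+\|\phi_t\|).
\end{equation}
Since $\beta\sqrt{1-\beta^2}\le1/2$, we get $\beta_t\sqrt{a_t}\le\frac12\sqrt{\Psi_{t-1}}+\|\phi_t\|+\frac32$. Therefore
\begin{equation}\label{eq:ba}
\beta_t^2a_t\le\frac{1+\eta}4\Psi_{t-1}+\frac4\eta\|\phi_t\|^2+\frac9\eta .
\end{equation}

\emph{Step 2: Stein's identity.}
Let $\ell_t$ be the score $\partial_a\log p_a(Y_t)$ at $a=a_t$, and set
\[
M_t=\frac2m\sum_{\tau\le t}\ell_\tau\,Sx_\tau x_\tau^T .
\]
Condition on the seed and on the marks and answers before round $t$. This fixes $x_1,\dots,x_t$ and $v_t$, and we may suppose $v_t\ne0$. Condition also on $S(I-v_tv_t^T)$, which fixes $SV_{t-1}$. The conditional density of $z=Sv_t$ is proportional to
\[
e^{-m\|z\|^2/2}\prod_{\tau<t}p_{a_\tau}(Y_\tau),
\]
and its logarithmic gradient is $-m(z-M_{t-1}v_t)$. The functions $p_a$ and $\partial_ap_a$ are bounded, and $\phi_t$ is Lipschitz in $z$. Integration by parts therefore gives
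\[
\E\ip{\phi_t}{z}=\tfrac1m\E\operatorname{div}\phi_t+\E\ip{\phi_t}{M_{t-1}v_t}.
\]
Write $z=z'+z''$ with $z'\in SV_{t-1}$ and $z''\perp SV_{t-1}$. Put $k=\dim SV_{t-1}$ and $\rho=\|z''\|$. Then $\phi_t=z'+(1-1/\rho)_+z''$, so
\[
\ip{\phi_t}{z}=\|\phi_t\|^2+(\rho-1)_+,\qquad
\operatorname{div}\phi_t\le k+1+m(\rho-1)_+ .
\]
Now remove the conditioning. Using $\E k\le qt$ and $2\ip{y}{y'}\le\|y\|^2+\|y'\|^2$, we obtain
\begin{equation}\label{eq:stein}
\E\|\phi_t\|^2\le\frac{2(qt+1)}m+\E\|M_{t-1}v_t\|^2 .
\end{equation}

\emph{Step 3: only new directions are charged.}
We have
\begin{align*}
\|M_{t-1}Q_{t-1}\|_F^2&=\|M_{t-1}Q_t\|_F^2+\xi_t\|M_{t-1}v_t\|^2,\\
M_tQ_t&=M_{t-1}Q_t+\tfrac2m\ell_t\,Sx_t(Q_tx_t)^T .
\end{align*}
Given $S$, the seed, the marks and the earlier answers, $\ell_t$ has mean $0$ and variance at most $J$, by Lemma \ref{lem:channel}. Also $\|Q_tx_t\|\le\beta_t$ and $4J/m^2=2h$. Hence
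\[
\E\|M_tQ_t\|_F^2+q\,\E\|M_{t-1}v_t\|^2\le\E\|M_{t-1}Q_{t-1}\|_F^2+2h\,\E\beta_t^2a_t .
\]
Summing over the rounds gives
\begin{equation}\label{eq:budget}
q\sum_{\tau\le t}\E\|M_{\tau-1}v_\tau\|^2\le2h\sum_{\tau\le t}\E\beta_\tau^2a_\tau .
\end{equation}

\emph{Step 4: the recursion.}
Combining \eqref{eq:stein}, \eqref{eq:budget} and \eqref{eq:ba},
\[
\psi_t\le\frac{2qt(qt+1)}m+\frac{18ht}\eta+\frac{8h}{\eta q}\psi_t+\frac{(1+\eta)h}2\sum_{\tau<t}\psi_\tau .
\]
The coefficient $8h/(\eta q)$ equals $\eta$, and $\psi_t$ is finite. The discrete Gr\"onwall inequality gives
\[
\psi_t\le C_\eta(1+ht)^2\exp\left(\frac{1+\eta}{1-\eta}\cdot\frac{ht}2\right).
\]
Finally, let the strategy repeat $x_{T+1}$ in rounds $T+1,\dots,T'$, where $T'=T+\lceil1/q\rceil$. By \eqref{eq:a}, $a_t\le3(\Psi_{t-1}+\|\phi_t\|^2+4)$. Averaging over these rounds gives $\E a_{T+1}\le6\psi_{T'}+12$. Since $hT'\le hT+1$, the lemma follows.
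\end{proof}

\subsection{A strategy against an arbitrary matrix}\label{sec:strategy}

Fix $\eta\in(0,1/20]$ and put
\[
N=\lceil\eta^2m\lambda^2\rceil,\qquad
N'=\lceil m\lambda^2\sqrt{\log\lambda}\rceil,\qquad
K=\left\lceil\frac{\log\lambda}{\eta^2(1-8\eta)}\right\rceil .
\]
The strategy takes its directions from the columns of a private Haar orthogonal matrix. A \emph{batch of size $N$ at $u$} takes $N$ unused columns $y_j$ and queries both $(u+y_j)/\sqrt2$ and $(u-y_j)/\sqrt2$. With $D_j$ the first answer minus the second, it outputs the unit vector
\[
w=\sum_jD_jy_j/\|D\|.
\]
The strategy is as follows.
\begin{enumerate}
\item Let $u_0$ be the first column. For $k=0,\dots,K-1$, query $u_k$, run a batch of size $N$ at $u_k$ with output $w_k$, and set $u_{k+1}=(u_k+\eta w_k)/\sqrt{1+\eta^2}$.
\item Let $k^*$ be the index of the batch with the largest $\|D\|$. Run a batch of size $N'$ at $u_{k^*}$ and query its output.
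\end{enumerate}
All queries are unit vectors, and their number is $(2/(1-8\eta)+o(1))\,m\lambda^2\log\lambda$.

Let $\Sigma=SS^T/n$, and write $S=\sqrt n\,\Sigma^{1/2}O$ where $O$ has orthonormal rows. By Lemma \ref{lem:haar} and \eqref{eq:regime}, we may treat the images under $S$ of the columns used as independent $N(0,\Sigma)$ vectors. This changes probabilities by $o(1)$, uniformly in $S$. The image of the noise is exactly $N(0,\lambda\Sigma)$.

\begin{lemma}\label{lem:batch}
Condition on $z=Su$, and put $\Gamma=4(1+\lambda)(z^T\Sigma z+\lambda\tr\Sigma^2)$. Let $\Pi$ be an orthogonal projector commuting with $\Sigma$. Put $b=\|\Pi z\|^2$, $e=\Pi z/\sqrt b$ and $R=e^T\Sigma e$, and suppose $Rb>0$. Then a batch of any size $N$ satisfies, for $\vartheta>0$,
\begin{align}
\Prob\bigl(|\|D\|^2-N\Gamma|>\vartheta N\Gamma\bigr)&\le\frac9{\vartheta^2N},\label{eq:norm}\\
\Prob\bigl(\|D\|\,\ip e{Sw}<2(1-\eta)NR\sqrt b\bigr)&\le\frac{3\Gamma}{2\eta^2NRb}.\label{eq:gain}
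\end{align}
\end{lemma}

\begin{proof}
Let $g=Sy_j$, and let $\sqrt\lambda\,\zeta^\pm$ be the images of the two noise vectors. With $f^\pm=(\zeta^+\pm\zeta^-)/\sqrt2$,
\[
D_j=2\ip{z+\sqrt\lambda f^+}{g+\sqrt\lambda f^-},
\]
where $g,f^+,f^-$ are independent $N(0,\Sigma)$. Thus $\E D_j^2=\Gamma$ and $\E D_jg=2\Sigma z$.

Given $f^+$, the variable $D_j$ is a centred Gaussian. Its conditional variance $X$ is the squared norm of a Gaussian vector, so $\E X^2\le3(\E X)^2$. Hence $\E D_j^4\le9\Gamma^2$. It follows that $D_j\ip eg$ has mean $2R\sqrt b$ and second moment at most $\sqrt{9\Gamma^2\cdot3R^2}\le6\Gamma R$. The terms are independent over $j$, so both bounds follow from Chebyshev's inequality.
\end{proof}

\begin{lemma}\label{lem:reach}
Suppose that $\tr\Sigma=1$ and $\|\Sigma\|\to0$. With probability $1-o(1)$, some query of the strategy has $a_t\ge\lambda$.
\end{lemma}

\begin{proof}
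Let $\theta_i$ be the eigenvalues of $\Sigma$, and put $\theta=(\tr\Sigma^2/m)^{1/2}$. By Cauchy--Schwarz, $m\theta\ge1$.

We first find a part of the spectrum on which the iteration grows fast enough. Let $\mu(L)=\sum_{i:\,\theta_i\ge L\theta}\theta_i$. Then $\mu\le1$ and $\int_0^\infty\mu(L)\,dL=m\theta\ge1$. So there is an $L\ge1-\eta$ with
\[
\mu(L)\ge\frac{\eta}{2L^2},
\]
since otherwise the integral would be at most $1-\eta+\eta/(2(1-\eta))<1$. In particular $L\theta\le\|\Sigma\|$. Let $\Pi$ be the spectral projector for the eigenvalues that are at least $L\theta$, and set
\[
z_k=Su_k,\qquad b_k=\|\Pi z_k\|^2,\qquad W_k=z_k^T\Sigma z_k .
\]
Fix $\delta\in(0,1)$. Since $\E e^{-tb_0}\le(1+2t\mu(L))^{-1/2}$, the choice $t=1/(2\delta\mu(L))$ shows that $b_0\ge\delta\eta/(2L^2)$ with probability at least $1-2\sqrt\delta$. We assume this event. By \eqref{eq:norm} with $\vartheta=(m\lambda)^{-1/2}$, we may also assume that in every batch $\|D\|^2$ is within a factor $1\pm\vartheta$ of its conditional mean.

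\emph{Growth.}
Consider a batch with $W_k<\eta\lambda m\theta^2$. Then $\Gamma\le4(1+\eta)(1+\lambda)\lambda m\theta^2$ and $R\ge L\theta$. By \eqref{eq:gain}, for large $m$ and $\lambda$,
\[
\ip e{Sw_k}\ge(1-2\eta)\eta L\sqrt{b_k},
\]
except with probability at most $7\theta/(\eta^4Lb_k)$. This inequality gives
\[
b_{k+1}\ge\rho\,b_k,\qquad\rho=\frac{(1+(1-2\eta)\eta^2L)^2}{1+\eta^2}.
\]
Because $L\ge1-\eta$, we have $\log\rho\ge\eta^2(1-7\eta)$. Along a run of such batches starting at $k=0$, the exceptional probabilities therefore decay geometrically. Their sum is $O_{\eta,\delta}(L\theta)=o(1)$.

The quantity $\log\rho$ is bounded away from $0$ and is asymptotic to $2\log L$ as $L\to\infty$. So also $\log\rho\ge c_\eta\log L$ for some $c_\eta>0$. The two lower bounds on $\log\rho$ give $\rho^{K-1}\delta\eta/(2L^2)\ge\lambda$ for large $\lambda$, uniformly in $L$. Hence either $\|z_{K-1}\|^2\ge\lambda$, or $W_k\ge\eta\lambda m\theta^2$ for some $k<K$.

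\emph{The last batch.}
We may now suppose that $\|z_k\|^2<\lambda$ for all $k<K$ and that the second alternative holds. The choice of $k^*$ maximises $\Gamma$ up to a factor $1+o(1)$, so
\[
W:=W_{k^*}\ge\tfrac12\eta\lambda m\theta^2 .
\]
In the last batch, therefore, $\Gamma=O_\eta(\lambda W)$. Apply \eqref{eq:gain} with the projector $I$, for which $Rb=W$ and $b<\lambda$. Except with probability $O_\eta(\lambda/N')$, the output $w$ satisfies
\[
\|Sw\|^2\ge\frac{N'W^2}{b\,\Gamma}\ge c'_\eta\frac{N'm\theta^2}{\lambda}\ge c'_\eta\lambda\sqrt{\log\lambda}\ge\lambda .
\]
Letting $\delta\to0$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}

For (a), take $T\le(2-\gamma)m\lambda^2\log\lambda$ and choose $\eta$ so that $(1-\gamma/2)(1+\eta)/(1-\eta)<1$. Lemma \ref{lem:growth} gives $\E a_{T+1}=o(\lambda)$, and Lemma \ref{lem:reduce} applies.

For (b), use the strategy of Section \ref{sec:strategy} with $2/(1-8\eta)<2+\gamma$. If $S=0$, the first round fails. Otherwise, note that two answers in non-failing rounds have ratio at most $(1+\epsilon)/(1-\epsilon)<2$. So it suffices to produce two answers with ratio at least $2-o(1)$. Rescaling $S$ changes neither the queries nor these ratios, and we may assume $\tr\Sigma=1$.

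To prove uniformity, take an arbitrary sequence of matrices. After passing to a subsequence, either $\|\Sigma\|\to0$ or $\|\Sigma\|\ge c>0$.

Suppose that $\|\Sigma\|\to0$. Given $Sx_t$, the answer has mean $\lambda+a_t$ and variance at most $4\|\Sigma\|(\lambda+a_t)^2$. Since $\E a_1=1$, the first answer is $(1+o(1))\lambda$ with probability $1-o(1)$. By Lemma \ref{lem:reach}, some round has $a_t\ge\lambda$. The noise is fresh in the first such round, so its answer is at least $(2-o(1))\lambda$ with probability $1-o(1)$.

Suppose that $\|\Sigma\|\ge c$. With probability $1-o(1)$ we have $\|z_0\|^2\le\lambda$. Given $z_0$, the answers to $(u_0+y_j)/\sqrt2$ in the first batch are independent copies of $\|z_0/\sqrt2+\sqrt{\lambda+1/2}\,g\|^2$, with $g\sim N(0,\Sigma)$. Each is at most $4\lambda$ with probability at least $1/2$, by Markov's inequality. Each is at least $8\lambda$ with probability at least $\Prob(c\chi_1^2\ge8)>0$, as one sees along the top eigenvector of $\Sigma$. Since $N\to\infty$, both events occur with probability $1-o(1)$. \qed

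\subsection{Proof of Theorem \ref{thm:hash}}

By Lemma \ref{lem:reduce}, we work in the isotropic model.

\paragraph{Part (a)}
Write column $i$ as $S_i=\sum_{k=1}^sE_{ik}$, where the $E_{ik}$ are its single-entry pieces in random order. Fix an index $\iota=(i,k)$. Given all the other pieces, $E_\iota$ has a uniform sign and a uniform position among $m-s+1\ge m/2$ rows. For a unit vector $x$, define
\[
w_\iota(x)=Sx-x_iE_\iota,\qquad F_\iota(x)=x_i\ip{E_\iota}{w_\iota(x)} .
\]
The vector $w_\iota(x)$ does not involve $E_\iota$, and $\|w_\iota(x)\|^2\le2\|Sx\|^2+2$. The pieces of a column are orthogonal, so $F_\iota(x)=x_i\ip{E_\iota}{Sx-x_iS_i}$. Hence
\begin{equation}\label{eq:F}
\sum_\iota F_\iota(x)=\|Sx\|^2-1,\qquad\sum_\iota F_\iota(x)^2\le\frac{2\|Sx\|^2+2}s .
\end{equation}

Let $\Prob$ be the joint law of the pieces, the seed and the first $T$ answers. Let $\Prob^\iota$ be the law obtained by drawing each answer from $P_b$ instead, where
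\[
b=\|w_\iota(x_t)\|^2+x_{t,i}^2/s=a_t-2F_\iota(x_t).
\]
Under $\Prob^\iota$, given the other pieces, $E_\iota$ is independent of the seed and the answers. Put
\[
H_\iota=H(\Prob,\Prob^\iota),\qquad
B_\iota=\frac4{s\lambda^2}\sum_{t\le T}x_{t,i}^2\|w_\iota(x_t)\|^2 .
\]
We claim that
\begin{equation}\label{eq:H}
H_\iota^2\le72\,\E B_\iota .
\end{equation}
Let $\mathbb Q$ draw answers as $\Prob$ does while the partial sum of $B_\iota$, including the current round, is at most $1/8$. From then on, let it draw them as $\Prob^\iota$ does. The laws $\Prob$ and $\mathbb Q$ agree on $\{B_\iota\le1/8\}$, so $H(\Prob,\mathbb Q)^2\le16\,\E B_\iota$.

By Lemma \ref{lem:channel}, each round before the switch contributes at most $4JF_\iota(x_t)^2$ to $\KL(\Prob^\iota\|\mathbb Q)$. The switching time does not involve $E_\iota$. Averaging over $E_\iota$ bounds this contribution by the $t$-th term of $B_\iota$. Therefore
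\[
H(\Prob^\iota,\mathbb Q)^2\le\E^\iota\min(B_\iota,\tfrac18)\le2\,\E B_\iota+\tfrac14H_\iota^2 .
\]
The last step uses $\sqrt{\E^\iota f}\le\sqrt{\E f}+\sqrt{\sup f}\,H_\iota$ for $f\ge0$. The triangle inequality now gives $H_\iota^2\le36\,\E B_\iota+\frac12H_\iota^2$, which is \eqref{eq:H}.

Next, consider the map that flips the sign of $E_\iota$ and keeps the seed and the answers. It preserves $\Prob^\iota$ and negates $F_\iota=F_\iota(x_{T+1})$. If $\Prob^-$ is the image of $\Prob$ under this map, then $H(\Prob,\Prob^-)\le2H_\iota$. By Cauchy--Schwarz,
\[
\E F_\iota=\tfrac12(\E F_\iota-\E^-F_\iota)\le2H_\iota\sqrt{\E F_\iota^2}.
\]
Write $A_t=\E a_t$ and $A=A_{T+1}$. Summing over $\iota$ and using \eqref{eq:F} gives
\[
A-1\le\Bigl(\frac{8(A+1)}s\sum_\iota H_\iota^2\Bigr)^{1/2}.
\]
We have $(A-1)^2\ge(A+1)(A-3)$ and $\sum_\iota B_\iota\le8\lambda^{-2}\sum_{t\le T}(a_t+1)$. With \eqref{eq:H}, this yields
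\[
A_{T+1}+1\le4+\frac{4608}{s\lambda^2}\sum_{t\le T}(A_t+1).
\]
Thus $A_{T+1}\le4\exp(4608\,T/(s\lambda^2))$. For $c=1/5000$ this is $o(\lambda)$, and Lemma \ref{lem:reduce} applies.

\paragraph{Part (b)}
With probability $1-o(1)$, at least $n/(2m)$ columns have their nonzero entry in the same row as $S_1$. Fix such an $S$. Call a signed coordinate vector $y=\pm e_j$ good if $Sy=S_1$. Starting from $e_1$, we collect good vectors one at a time.

Suppose that we hold $k<\lfloor\lambda\rfloor$ good vectors, and let $u$ be their sum divided by $\sqrt k$. Then $Su=\sqrt kS_1$. Draw $y$ uniformly from the signed coordinate vectors on the other $n-k$ coordinates. It is good with probability at least $1/(5m)$. The query $(u+y)/\sqrt2$ has
\[
a=\tfrac12(k+1)+\sqrt k\,\ip{S_1}{Sy}\le2\lambda ,
\]
so its answer has variance at most $10\lambda^2/m$. As a test, repeat this query $N_k=\lceil120\lambda^2/(mk)\rceil$ times and say yes if the average answer exceeds $\lambda+\frac12(k+1)+\frac12\sqrt k$. By Chebyshev's inequality, the test errs with probability at most $1/3$. Since $\lambda\ge m$, we have $N_k\le121\lambda^2/(mk)$.

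Apply Lemma \ref{lem:search} with $B=\lceil3\log_2\lambda\rceil=o(m)$. The probability of an error at any stage is at most $20m/\lambda^2=o(1)$. Up to the first error, the number of queries is dominated by $O(\lambda^2)\sum_{k<\lambda}G_k/k$, with independent geometric variables $G_k$. This sum has mean $O(\log\lambda)$ and bounded variance. So $C\lambda^2\log\lambda$ queries suffice with probability $1-o(1)$.

When $k=\lfloor\lambda\rfloor$, query $u$. The answer has mean $\lambda+k$ and variance at most $6\lambda^2/m$. Hence the estimate tends to $2$ in probability, and the round fails. \qed

\subsection{Proof of Theorem \ref{thm:sample}}

We may assume $T\le\lambda$, and we again work in the isotropic model.

For survival, compare with the process in which every answer is drawn from $P_0$. In that process the queries are independent of $S$. Since $\E S^TS=I$, its expectation $\E^0$ satisfies $\E^0a_t=1$. Couple the two processes until their first disagreement. By Lemma \ref{lem:channel} and Pinsker's inequality, they disagree with probability at most
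\[
\sum_{t\le T}\E^0\TV(P_{a_t},P_0)\le T\sqrt{J/2}=\frac{T\sqrt m}{2\lambda}.
\]
With answers from $P_0$, a failure has probability $Te^{-\Omega(m)}=o(1)$.

For the attack, fix $S$ whose $m$ sampled coordinates are distinct, which holds with probability $1-o(1)$. Let $M$ be the largest power of two not exceeding $n/(\lambda\sqrt m)$. Call a set $I\subseteq[n]$ with $|I|\le M$ good if it contains a sampled coordinate. The query $\mathbf 1_I/\sqrt{|I|}$ has $a\ge n/(m|I|)\ge\lambda/\sqrt m$ if $I$ is good, and $a=0$ otherwise. As a test, say yes if the average of $72$ answers exceeds $\lambda+\lambda/(2\sqrt m)$. By Chebyshev's inequality, it errs with probability at most $1/3$.

A uniformly random set of size $M$ is good with probability at least $1-e^{-mM/n}\ge\sqrt m/(4\lambda)$. Find a good one by Lemma \ref{lem:search}, with $B=\lceil2\log_2\lambda\rceil$. Then halve it $\lceil\frac12\log_2m\rceil$ times. At each halving, use the same lemma with $\pi=1/2$ to choose a good half. The total error probability is $o(1)$. Up to the first error, the expected number of queries is
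\[
O(\lambda/\sqrt m+\log m\log\lambda)=O(\lambda/\sqrt m).
\]
The final set has $a\ge\lambda$, so its query fails with probability $1-o(1)$. Markov's inequality completes the proof. \qed

\section{Discussion and conclusion}

Under \eqref{eq:regime} and $\lambda\ge m$, the lifetimes are as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Matrix & Number of adaptive queries & Effect of more rows\\
\midrule
Gaussian (optimal) & $(2+o(1))\,m\lambda^2\log\lambda$ & longer life\\
$1$-hashing & $\Theta(\lambda^2\log\lambda)$ & none\\
Scaled sampling & $\Theta(\lambda/\sqrt m)$ & shorter life\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Discussion on Theorem \ref{thm:gauss}}
The factor $\lambda^2$ comes from the noise hiding $S$, since one answer has Fisher information at most $m/(2\lambda^2)$ about $a_t$. The factor $\log\lambda$ comes from the need to reach $a_t$ of order $\lambda$. It is only a logarithm because a distorted direction amplifies the signal in later queries. The constant $2$ reflects the bound $\beta^2(1-\beta^2)\le1/4$: a query must divide its energy between a known distorted direction and a new one, and an equal division is best. The leading term does not depend on $\epsilon$.

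\paragraph{Discussion on Theorems \ref{thm:hash} and \ref{thm:sample}}
More rows make each answer more precise. For hashing, collisions become rarer by a factor $m$ but cheaper to test for by the same factor, and the two effects cancel. For subsampling, the added precision lets a strategy test larger sets of coordinates, so the sampled ones are found sooner.

Several questions remain. Theorem \ref{thm:hash}(a) is tight for $s=1$ when $\lambda\ge m$, and for $s$ proportional to $m$ by Theorem \ref{thm:gauss}(b). We have not determined the lifetime for intermediate $s$. We have also not optimised the condition $n\ge(m\lambda)^3$, which excludes constant $\sigma$. Some such condition is necessary, because a Gaussian matrix has $\|S\|^2$ close to $n/m$, so no input has $a_t$ of order $\lambda$ when $n=o(m\lambda)$. Finally, our attacks concern the estimator of \cite{Shao}, and other estimators may last longer.

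In conclusion, input noise extends the life of a Gaussian embedding by a factor of order $\lambda^2\log\lambda$, and no matrix does better. The near equivalence of sparse and dense embeddings on a fixed noisy vector does not extend to adaptive reuse.

\end{document}
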